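# Beyond Monotonicity: Exact QR-SRM Can Converge More Slowly Than Every Computable Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Static spectral risk measures (SRMs) express aversion to poor outcomes over an entire episode. The QR-SRM algorithm of Moghimi and Ku optimizes them by alternating between a policy and a utility function. Its inner loop converges geometrically, while its outer loop is only guaranteed to improve monotonically. In this paper, we show that no computable rate can be added to the second guarantee.

Fix a rational discount factor and a bounded risk spectrum that is either bi-Lipschitz on some interval or has an isolated jump at a rational level in $(0,1)$. This covers the exponential and dual power measures, as well as CVaR and finite CVaR mixtures at such levels. We construct one finite MDP with rational data, and an initial policy, from which QR-SRM with exact steps approaches its limit more slowly than every computable sequence decreasing to zero. If the spectrum is computable, this limit is an uncomputable number, although the optimal value is computable. Moreover, for some fixed accuracy, no computable function of the MDP and initial policy bounds the number of iterations needed to approach the limit.

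## 1. Introduction

In risk-neutral discounted reinforcement learning, monotone improvement comes with a rate: the error of policy iteration after $l$ steps is $O(\gamma^l)$. Risk-sensitive objectives are more delicate. A static SRM weights the quantiles of the total return, so the merit of an action depends on what the policy does along other trajectories.

Moghimi and Ku (2025) handle this dependence with two nested loops. The inner loop maximizes the expectation of a concave utility $h$ on an augmented state space. The outer loop recomputes $h$ in closed form from the new return distribution. Their Theorem 4.1 gives a geometric error bound for the inner loop. For the outer loop, it states that the values $J_l$ are bounded, increase, and stay below the optimum. They monitor convergence through successive changes in the return distribution, and they list stronger outer guarantees as future work.

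An alternating method cannot be expected to find the global optimum. One might still hope to bound the time it takes to approach its own limit, perhaps by $J_\infty-J_l=O(1/l)$, or at least by a rate tailored to the MDP. We show that even this is impossible, because the outer loop can simulate a Turing machine and improve when the machine halts.

Our contributions are listed below. They concern exact steps, any rational discount factor, and the two classes of spectra in Definition 3.1.

- On a single finite MDP, from a suitable initial policy, $J_\infty-J_l$ eventually exceeds every computable sequence that decreases to zero.
- For computable spectra, the limit on this MDP encodes the halting problem, while the global optimum is computable.
- Across MDPs with rewards in $[0,1]$, an improvement of fixed size can be delayed beyond any computable iteration budget.

## 2. Related Works

The division into inner and outer problems goes back to Bäuerle and Ott (2011) for CVaR and to Bäuerle and Glauner (2021) for SRMs. Searching globally over the outer variable gives approximation guarantees; see also Pires et al. (2025) for CVaR. Our results concern the closed-form update that replaces this search.

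The hardness results we know for risk-sensitive planning address the optimum. Rank-dependent utility is NP-hard to optimize in decision trees (Jeantet and Spanjaard, 2008). The CVaR threshold problem for accumulated integer weights is Positivity-hard (Piribauer and Baier, 2024), and its discounted version is undecidable in partially observable games (Latha et al., 2026). We are not aware of an earlier lower bound for the outer loop of QR-SRM.

The closest results about the trajectory of an MDP algorithm are the exponential lower bound for policy iteration (Fearnley, 2010) and the PSPACE-completeness of predicting one of its variants (Fearnley and Savani, 2015). Those algorithms terminate within an explicit bound. Increasing computable sequences with uncomputable limits are due to Specker (1949). Related slow convergence is known for alternating projections in infinite dimension (Bauschke et al., 2009) and for iterations of general computable nonexpansive maps (Neumann, 2015). Here the input is only a finite table of rational numbers.

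Our proofs borrow three classical devices:

- Rapidly decreasing weights make symmetric networks behave like directed circuits (see Orponen, 1996).
- Cellular automata simulate Turing machines (Smith, 1971).
- Probabilistic automata can evaluate numerical encodings of Post's correspondence problem (see Rote, 2024), with signed weights removed in the spirit of Turakainen (1969).

The new work is to realize these devices in the alternating dynamics, and to make arbitrarily late events produce improvements of a size fixed in advance.

## 3. Preliminary Studies

### 3.1. Spectral Risk Measures

A spectrum is a bounded, left-continuous, non-increasing function $\phi:[0,1]\to\mathbb R_+$ with integral one. It can be written as $\phi(u)=\int_{[u,1]}\alpha^{-1}\mu(d\alpha)$ for a probability measure $\mu$ on $(0,1]$. For a bounded return $Z$ with CDF $F_Z$ and quantiles $q_\alpha=\inf\{z:F_Z(z)\ge\alpha\}$, define

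$$
\operatorname{SRM}_\phi(Z)=\int_0^1 q_u\,\phi(u)\,du,\qquad
h_Z(z)=\int\Big(q_\alpha-\frac{(q_\alpha-z)^+}{\alpha}\Big)\mu(d\alpha).\tag{1}
$$

The formula of Rockafellar and Uryasev (2000) gives $\mathbb E[h_Z(Z')]\le\operatorname{SRM}_\phi(Z')$, with equality when $Z'$ has the law of $Z$. Since $q_\alpha>z$ exactly when $\alpha>F_Z(z)$, the right derivative of $h_Z$ is

$$
h_Z'(z)=\phi\big(F_Z(z)+\big),\qquad \phi(1+):=0.\tag{2}
$$

**Definition 3.1.** A spectrum is *admissible* if it satisfies one of the following conditions.

- **(S)** There are an open interval $I\subset(0,1)$ and an integer $\Lambda\ge1$ such that $(u'-u)/\Lambda\le\phi(u)-\phi(u')\le\Lambda(u'-u)$ for all $u<u'$ in $I$.
- **(J)** There are rationals $\alpha$ and $\delta>0$, with $(\alpha-3\delta,\alpha+3\delta)\subset(0,1)$, such that $\phi$ takes two different constant values on $(\alpha-3\delta,\alpha]$ and $(\alpha,\alpha+3\delta)$.

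Condition (S) covers the exponential measure with $\lambda>0$ and the dual power measure with $\nu>1$. Condition (J) covers CVaR and finite weighted sums of CVaRs, provided some rational level in $(0,1)$ has positive weight. These are the four families used by Moghimi and Ku.

### 3.2. Markov Decision Process

Fix a rational $\gamma\in(0,1)$. An *instance* is a finite MDP with rational transition probabilities, deterministic rational rewards in $[0,1]$ and one initial state, together with a deterministic stationary policy $\pi_0$. Other policies may be randomized and history-dependent. The discounted return of $\pi$ is $G^\pi$.

### 3.3. Computability

A real number or function is computable if an algorithm approximates it to any requested accuracy. We call $\phi$ computable if $u\mapsto\int_0^u\phi$ is computable. This holds for the four families above when their parameters are rational.

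Fix a deterministic Turing machine $U$ with one semi-infinite tape. On input $1^e$, where $e=2^i(2j+1)$, it simulates the $i$-th program on input $e$, step by step. Let $T(e)\ge1$ be its running time. The set $K=\{e:T(e)<\infty\}$ is a form of the halting problem and is undecidable.

## 4. The Model

We study Algorithm 1 of Moghimi and Ku with both steps performed exactly.

> **Exact QR-SRM.** For $l=1,2,\dots$
>
> **Step 1.** Set $h_l=h_Z$ for $Z=G^{\pi_{l-1}}$.
>
> **Step 2.** Choose $\pi_l\in\arg\max_\pi\mathbb E[h_l(G^\pi)]$, and let $J_l$ be the maximum.

A *run* is any sequence obtained in this way. Our results hold however ties are broken, so they include runs that use only Markov policies on the augmented state space. By Section 3.1,

$$
\operatorname{SRM}_\phi(G^{\pi_{l-1}})=\mathbb E[h_l(G^{\pi_{l-1}})]\le J_l\le\operatorname{SRM}_\phi(G^{\pi_l}).\tag{3}
$$

Thus $J_l$ increases to a limit $J_\infty$. The following two theorems show that this statement cannot be made effective. They are proved in Appendix D.

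**Theorem 4.1.** *For every rational $\gamma\in(0,1)$ and admissible $\phi$, there is an instance on which every run of exact QR-SRM has the following properties.*

*(a) For every computable non-increasing sequence of positive rationals $\varepsilon_l\to0$,*
$$J_\infty-J_l>\varepsilon_l\quad\text{for all sufficiently large }l.$$

*(b) If $\phi$ is computable, then $K$ can be decided from approximations of $J_\infty$. In particular, $J_\infty$ is not computable, whereas $\max_\pi\operatorname{SRM}_\phi(G^\pi)$ is.*

**Theorem 4.2.** *For every rational $\gamma\in(0,1)$ and admissible $\phi$, there is $\kappa>0$ with the following property. For every computable map $N$ from instances to positive integers, there is an instance $\mathcal M$ on which every run of exact QR-SRM satisfies $J_\infty-J_{N(\mathcal M)}\ge\kappa$.*

The instance in Theorem 4.1 is chosen before the rate. Hence even a bound such as $C/\log\log l$, with $C$ depending arbitrarily on the MDP, fails. The utilities settle no faster than the values, since $|J_{l'}-J_l|$ is at most the uniform distance between $h_{l'}$ and $h_l$ on the range of returns.

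Theorem 4.2 also limits stopping rules. By (3), an increment smaller than $\varepsilon$ occurs within $2+1/((1-\gamma)\varepsilon)$ iterations. Stopping at the first such increment can therefore forgo an improvement of $\kappa$, however the tolerance $\varepsilon$ is computed from the instance.

Moghimi and Ku initialize at random. Appendix D shows that the MDP in Theorem 4.1 can be modified so that the conclusions hold, with probability arbitrarily close to one, for a uniformly random deterministic stationary $\pi_0$.

## 5. Late Improvements

In this section, we describe the mechanism behind both theorems. The size of an improvement is fixed in advance, while its time is determined by a computation.

**Theorem 5.1.** *Let $\gamma\in(0,1)$ be rational and let $\phi$ be admissible.*

*(a) There are an instance and a computable non-increasing sequence of positive rationals $\kappa_e$ such that every run of exact QR-SRM satisfies $J_\infty-J_{T(e)}\ge\kappa_e$ for all $e\in K$.*

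*(b) There are $\kappa>0$ and a computable sequence of instances $\mathcal M_e$ such that, for $e\in K$, every run on $\mathcal M_e$ satisfies $J_\infty-J_{T(e)}\ge\kappa$.*

The proof is in Appendix B for condition (S) and in Appendix C for condition (J). The first construction rests on the following effect.

**Example 1.** Let $\phi(u)=2(1-u)$. An agent chooses between a fair gamble on $\{0,2\}$ and the sure return $1$. If it currently gambles, then by (2) the next utility is linear on $[0,2]$. Step 2 is indifferent between the choices, although their SRM values are $1/2$ and $1$.

Now suppose that a separate branch of probability $p$ returns $1$. The slopes on $(0,1)$ and $(1,2)$ become $1+p$ and $1-p$, and the sure return is strictly preferred. One iteration raises the SRM from $(1+p^2)/2$ to $1$, however small $p$ is.

An atom of the return distribution thus creates a kink in $h$, which attracts mass from other branches. Under (S), we use this to make light branches copy heavy ones with a delay of one iteration. A chain of such branches runs a cellular automaton, with the iteration number as the tape position and the depth in the MDP as the time. If a halting symbol appears, the effect in Example 1 carries a signal back to a heavy branch.

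Under (J), only one kink may be available, at the $\alpha$-quantile $b$. We then store a computation in the digits of $b$. The quantile moves to the right, with steps limited by how far these digits are from describing an infinite computation. It takes at least $T$ iterations to pass a computation that halts after $T$ steps.

## 6. Conclusion

We showed that, for admissible spectra, the monotone convergence of exact QR-SRM admits no computable rate, even on one finite MDP. A quantitative guarantee must therefore restrict the MDP or its initialization, measure something weaker such as the size of an increment, or change the outer update.

Our results have three limitations. i) They concern exact steps, and we do not analyze quantile projection or function approximation. ii) Definition 3.1 omits some spectra, including CVaR at an irrational level. iii) The instances are worst-case constructions with very small constants, and they do not describe typical behavior.

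## Impact Statement

This work is theoretical. It indicates that small changes between iterates should not be treated as a certificate of convergence in risk-sensitive applications.

## References

- Bäuerle, N. and Glauner, A. (2021). Minimizing spectral risk measures applied to Markov decision processes. *Math. Methods Oper. Res.* 94.
- Bäuerle, N. and Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.* 74.
- Bauschke, H., Deutsch, F. and Hundal, H. (2009). Characterizing arbitrarily slow convergence in the method of alternating projections. *Int. Trans. Oper. Res.* 16.
- Fearnley, J. (2010). Exponential lower bounds for policy iteration. *ICALP*.
- Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. *STOC*.
- Hopcroft, J. and Ullman, J. (1979). *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley.
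- Latha, D., Reji, D., Zikelic, D. and Krishna, S. (2026). Reward objectives for robust (PO)MDPs: a law-preserving equivalence with (partially observable) games. arXiv:2610.26568.
- Moghimi, M. and Ku, H. (2025). Beyond CVaR: leveraging static spectral risk measures for enhanced decision-making in distributional reinforcement learning. *ICML*. arXiv:2501.02087.
- Neumann, E. (2015). Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* 11.
- Jeantet, G. and Spanjaard, O. (2008). Rank-dependent probability weighting in sequential decision problems under uncertainty. *ICAPS*.
- Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation* 8.
- Pires, B. Á. et al. (2025). Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028.
- Piribauer, J. and Baier, C. (2024). Positivity-hardness results on Markov decision processes. *TheoretiCS*. arXiv:2302.13675.
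- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.
- Smith, A. R. (1971). Simple computation-universal cellular spaces. *J. ACM* 18.
- Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symbolic Logic* 14.
- Turakainen, P. (1969). Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21.

## Appendix A. Conventions for the Constructions

We describe MDPs with a random initial state, signed rewards drawn jointly with the next state, and transitions that stop the process. Their discount factor is $\theta=\gamma^k$ for some $k\ge2$, so $\theta$ can be as small as we need. All distributions are rational and finitely supported.

Such an MDP can be converted into an instance as follows.

1. Draw the initial state in a preliminary step.
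2. Replace each transition by a path of $k$ steps. The first step draws the outcome and the second pays its reward.
3. Replace stopping by an absorbing state with reward zero.
4. Apply one increasing rational affine map to all rewards, to bring them into $[0,1]$.

Every return changes by the same map $z\mapsto az+b$ with $a>0$. Equation (1) gives $h_{aZ+b}(az+b)=ah_Z(z)+b$. Runs are therefore preserved, and differences of values are multiplied by $a$. In the families $\mathcal M_e$, both $\theta$ and the reward bounds will be independent of $e$, so one $a$ serves for all $e$.

## Appendix B. Proof of Theorem 5.1 under Condition (S)

Fix $\theta\le1/4$, and set $p=1/(6\Lambda^2)$ and $\omega=p\theta$. Choose rationals $u_0$ and $\delta>0$ with $[u_0,u_0+\delta]\subset I$.

### B.1. An MDP on a Tree

Let $\Sigma$ be a finite alphabet containing symbols $\square$ and $1$, and let $\Sigma_H\subset\Sigma\setminus\{\square,1\}$ be a set of halting symbols. Consider a rooted tree in which each node has at most two children, indexed by $0$ and $1$. Write $|v|$ for the depth of $v$, $v'$ for its parent and $v''$ for its grandparent.

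Each node of depth at least two has a rule $f_v:\Sigma^2\to\Sigma$. Some nodes of depth at least three are declared *linked*. We require finitely many node types, where the type determines the rule, the link status and the types of the children.

**Slots.** Give $v$ the region $[s_v,s_v+\theta^{|v|}]$, where $s_{\rm root}=0$ and the region of child $i$ starts at $s_v+i\theta^{|v|}/3$. In the last third of the region, place disjoint closed intervals called *slots*, one for each element of $\Sigma\cup\{\mathrm{flag},\mathrm{rest}\}$. We denote them by $(v,\sigma)$, $(v,\mathrm{flag})$ and $(v,\mathrm{rest})$. They have length $2\lambda\theta^{|v|}$ and the same rational relative positions at every node. The children's regions are disjoint and avoid the last third, so all slots in the tree are disjoint.

**Actions.** An action at $v$ assigns weights $w_v(k)\in[0,1]$ to the slots $k$ of $v$, $v'$ and $v''$. Unspecified weights are zero. A node of depth zero or one has a single action, with *output* $\square$ and $w_v(v,\square)=1$.

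At other nodes, an action is a triple $(\sigma,\sigma',g)\in\Sigma^2\times\{0,1\}$. Its output is $y=f_v(\sigma,\sigma')$, and its weights are

$$
\begin{gathered}
w_v(v'',\sigma)=w_v(v',\sigma')=w_v(v,y)=1,\qquad w_v(v,\mathrm{rest})=p(1-g),\\
w_v(v,\mathrm{flag})=\tfrac12\big(g+\mathbf 1[y\in\Sigma_H]\big),\qquad w_v(v',\mathrm{flag})=g\,\mathbf 1[v\text{ is linked}].
\end{gathered}
$$

We say that the flag of $v$ is *raised* if $g=1$.

**Transitions.** The return is $-1$ with probability $u_0$ and $2$ with probability $1-u_0-\delta$. With probability $\delta$, the process starts at the root. Put $\chi=1/(6(|\Sigma|+2))$. At a node $v$, one of the following happens.

- With probability $p$ for each child $i$, the process pays $i/3$ and moves to that child.
- With probability $\chi$ for each slot $k$ of $v$, $v'$ or $v''$, it stops with total return in $k$. The return is the center of $k$ with probability $w_v(k)$, and otherwise a uniformly chosen endpoint.
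- With the remaining probability, it stops with total return $s_v$, which lies in no slot.

The reward needed to reach a point $z$ is $(z-s_v)/\theta^{|v|}$. For the points above, it is at most $\theta^{-2}$ in absolute value and is determined by the last two child indices. The MDP is therefore finite: its state records the type of $v$ and the last two indices, or all of them if there are fewer.

### B.2. One Outer Iteration

For a policy that prescribes one action at each node, define the *load* of a slot by $m(k)=\sum_vp^{|v|}w_v(k)$. Let $C_0=\lambda(\delta\chi)^2/2$.

**Lemma B.1.** *Suppose that $\pi_{l-1}$ prescribes one action at each node. Then so does $\pi_l$, almost surely. Its action $(\sigma,\sigma',g)$ at a node $v$ of depth $n\ge2$ satisfies the following.*

1. *The symbols $\sigma$ and $\sigma'$ are the outputs of $v''$ and $v'$ under $\pi_{l-1}$.*
2. *We have $g=1$ exactly when, under $\pi_{l-1}$, either $m(v,\mathrm{flag})>0$, or $v$ is linked and $m(v',\mathrm{flag})>0$.*
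3. *If $l\ge2$ and $g$ changes from $0$ to $1$, then $J_l-J_{l-1}\ge C_0\,p\,(p\omega)^n/(4\Lambda)$.*

*Proof.* Let $F$ and $m$ be the CDF and loads under $\pi_{l-1}$. Consider a slot $k$ of a node of depth $d$, with center $z$ and half-length $t=\lambda\theta^d$. The only mass in its interior is the atom $\delta\chi\,m(k)$ at $z$, and $F(z-)$ and $F(z)$ lie in $I$. By (2),

$$
h_l(z)-\frac{h_l(z-t)+h_l(z+t)}2=\frac t2\big(\phi(F(z-))-\phi(F(z))\big).
$$

Node $v$ is reached with probability $\delta p^{|v|}$ under every policy. Condition (S) thus gives

$$
\mathbb E[h_l(G^\pi)]=\text{const}+C_0\sum_vp^{|v|}\sum_kw_v^\pi(k)\,\beta(k),\qquad
\frac{\theta^dm(k)}{\Lambda}\le\beta(k)\le\Lambda\theta^dm(k).\tag{4}
$$

Here $w_v^\pi$ is the expected weight vector given that $v$ is reached, and $\beta$ does not depend on $\pi$. An optimal policy must maximize each inner sum. That sum splits into a function of $(\sigma,\sigma')$ and a function of $g$.

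Let $u$ be a node of depth $d$ with output $y$. Its children and grandchildren add at most $2p^{d+1}+4p^{d+2}\le3p^{d+1}$ to the load of any slot of $u$. Hence all slots of $u$ have $\beta\le2\Lambda\omega^d$. Moreover, for every symbol $\sigma\ne y$,

$$
\beta(u,y)-\beta(u,\sigma)\ge\omega^d(1/\Lambda-3p\Lambda)=\omega^d/(2\Lambda).
$$

At $v$, misreporting the output of $v'$ or $v''$ therefore loses at least $\omega^{n-1}/(2\Lambda)$. It gains at most $3\Lambda\omega^n$ on the slots of $v$ itself. The loss is strictly larger because $\omega<1/(6\Lambda^2)$. This proves the first claim.

The choice $g=0$ contributes $p\,\beta(v,\mathrm{rest})\le p^2\Lambda\omega^n\le p\omega^n/(4\Lambda)$. The choice $g=1$ contributes $\frac12\beta(v,\mathrm{flag})$, plus $\beta(v',\mathrm{flag})$ if $v$ is linked.

A positive flag load at depth $d$ is at least $p^{d+1}$. So if the condition in the second claim holds, $g=1$ contributes at least $p\omega^n/(2\Lambda)$ and wins by at least $p\omega^n/(4\Lambda)$. If the condition fails, $g=1$ contributes zero. In that case the flag of $v$ was not raised under $\pi_{l-1}$, so $\beta(v,\mathrm{rest})>0$ and $g=0$ wins strictly.

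Finally, (3) gives $J_l-J_{l-1}\ge\mathbb E[h_l(G^{\pi_l})]-\mathbb E[h_l(G^{\pi_{l-1}})]$. Every node contributes a non-negative amount to this difference in (4). The margin just computed gives the third claim. ∎

### B.3. Running the Machine

We choose $\Sigma$, $\Sigma_H$ and a rule $f$ with $f(\square,\square)=\square$ that have the following property. Let $c_0\in\Sigma^{\mathbb Z}$ be blank except for $e$ consecutive ones, and let

$$c_{t+1}(j)=f(c_t(j-1),c_t(j)).$$

Then a halting symbol occurs in some $c_t$ exactly when $e\in K$, and none occurs for $t<T(e)$.

Such a rule comes from the standard three-neighbor simulation of $U$, in which a cell stores a tape symbol and possibly the head state. Its first step converts the ones into tape symbols and places the head on the leftmost of them. To use only two neighbors, alternately form pairs of adjacent symbols and apply the three-neighbor rule to overlapping pairs, identifying $(\square,\square)$ with $\square$.

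**Part (a).** Take an infinite path from the root, called the *spine*. Its rule outputs $1$ if either argument is $1$, and $\square$ otherwise.

For each $e\ge1$, attach an infinite path $v_1,v_2,\dots$, called *branch $e$*, to the spine node $v_0$ of depth $2e$. Its odd nodes have the rule $(\sigma,\sigma')\mapsto\sigma'$, and its even nodes have the rule $(\sigma,\sigma')\mapsto f(\sigma',\sigma)$. Only the branch nodes $v_i$ with $i\ge2$ are linked. This tree has finitely many types.

Give the spine node of depth two its own type, and let $\pi_0$ play $(1,1,0)$ there. At all other nodes of depth at least two, it plays $(\square,\square,0)$.

By Lemma B.1 and induction, the spine node of depth $n\ge2$ outputs $1$ under $\pi_l$ exactly when $\lceil(n-2)/2\rceil\le l\le n-2$. The node of depth $2e$ therefore outputs a block of exactly $e$ ones.

Let $y_i(l)$ be the output of $v_i$ under $\pi_l$, extended by $\square$ for $l<0$. For all integers $l$,

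$$
y_{2t+1}(l+1)=y_{2t}(l),\qquad y_{2t+2}(l+1)=f\big(y_{2t}(l-1),y_{2t}(l)\big).
$$

It follows that $y_{2t}(l+t)=c_t(l)$, where $c_0=y_0$. Also $c_t(l)=\square$ for $l<0$. Thus, for $e\in K$, branch $e$ outputs a halting symbol at some iteration, and not before iteration $T(e)$.

Until then, all flag slots of this branch have zero load. In the next iteration some node raises its flag. By the second claim of Lemma B.1, a raised linked node causes its parent to be raised one iteration later. So $v_1$, which has depth $2e+1$, first raises its flag at an iteration $l>T(e)$. The third claim proves part (a) with

$$\kappa_e=C_0\,p\,(p\omega)^{2e+1}/(4\Lambda).$$

**Part (b).** Keep only the spine down to depth $2e$ and branch $e$, and link every node of depth at least three. The outputs are unchanged. For $e\in K$, the raised flag now travels to depth two, again after iteration $T(e)$. This gives $\kappa=C_0\,p\,(p\omega)^2/(4\Lambda)$, which is independent of $e$. ∎

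## Appendix C. Proof of Theorem 5.1 under Condition (J)

### C.1. Computations as Zeros of a Function

Consider a possibly nondeterministic Turing machine on a semi-infinite tape, which never moves off the left end. Write its initial configuration as $\iota=q_01^e\square\#$, where $e=0$ is allowed. As in the usual reduction to Post's correspondence problem (Hopcroft and Ullman, 1979), form the following *tiles* $(L_a,R_a)$:

- $(\sigma,\sigma)$ for each tape symbol $\sigma$, and $(\#,\square\#)$;
- $(q\sigma,\sigma'q')$ for each right move from $(q,\sigma)$ that writes $\sigma'$ and enters $q'$;
- $(\sigma''q\sigma,\;q'\sigma''\sigma')$ for each such left move and each tape symbol $\sigma''$.

Extend $L$ and $R$ to words of tiles by concatenation. The tile words whose $L$-parts spell a given configuration, ending in $\#$, correspond one-to-one to the applicable moves. Their $R$-parts spell the next configuration with one extra blank. Consequently:

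- Infinite solutions of $L(w)=\iota R(w)$ correspond to infinite computations.
- If $u$ is the tile word of a finite computation, then $L(u)$ is a prefix of $\iota R(u)$.
- Every finite tile word has $L(u)\ne\iota R(u)$, as counting the symbols $\#$ shows.

Number the tiles by the odd letters $1,3,\dots,M-2$ of the alphabet $\{0,\dots,M-1\}$, where $M\ge3$ is odd. Choose an integer $B\ge5M$ large enough to identify the string symbols with distinct digits in $\{1,\dots,B-2\}$. Let $\operatorname{val}$ read a string as a base-$B$ fraction. If two strings, padded with zeros, first differ at position $i$, their values differ by at least $B^{-i-1}$ and at most $B^{-i+1}$.

For a tile word $u$, put $\Delta(u)=\operatorname{val}(\iota R(u))-\operatorname{val}(L(u))$ and $\psi(u)=\Delta(u)^2$. Since $|u|\le|L(u)|\le3|u|$,

$$
B^{-6|u|-4}\le\psi(u)\le1,\qquad\text{and}\quad\psi(u)\le B^{-2|u|}\ \text{ if $u$ encodes a computation.}\tag{5}
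$$

Fix $\theta<1/M$ and put $o_d=d(1-\theta)/(M-1)$. Encode an infinite word over the full alphabet by $\langle w\rangle=\sum_{t\ge1}\theta^{t-1}o_{w_t}\in[0,1]$. The *cell* of a finite word $u$ is the closed interval of length $\theta^{|u|}$ spanned by the codes of its extensions. Cells of words of equal length are ordered lexicographically and separated by gaps.

Let $X$ be the code of a uniformly random word, and set $\eta=1/(40M)$.

**Lemma C.1.** *There is a finite rational Markov chain that emits one letter per step, each letter having probability in $[1/(2M),3/(2M)]$ from every state, with the following property. If $Y$ is the code of the emitted word, then*

$$D(b)=\eta\psi(\emptyset)+F_Y(b)-F_X(b)$$

*is continuous on $[0,1]$, takes values in $[0,\eta]$, and satisfies:*

1. *$|D(b)-D(b')|\le\frac12|F_X(b)-F_X(b')|$.*
2. *For a tile word $u$, we have $D=\eta\psi(u)$ at both ends of its cell. For even $d$, we have $D\ge\eta B^{-6|u|-10}$ on the cell of $ud$.*
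3. *The zeros of $D$ are exactly the codes of infinite computations.*

*Proof.* Let $\xi=B^{-|\iota R(u)|}$ and $\zeta=B^{-|L(u)|}$, and define $v(u)=(\xi^2,\xi\zeta,\zeta^2,\Delta\xi,\Delta\zeta)^\top$. Appending a tile $a$ multiplies $\xi$ by $B^{-|R_a|}$ and $\zeta$ by $B^{-|L_a|}$. It adds $\operatorname{val}(R_a)\xi-\operatorname{val}(L_a)\zeta$ to $\Delta$. Hence

$$v(ua)=A_av(u),\qquad\psi(ua)-\psi(u)=\ell_a\cdot v(u),$$

where the rational entries of $A_a$ and $\ell_a$ are at most $1/B$ and $2$ in absolute value, respectively. Set $\ell_{-1}=\ell_M=0$.

The states of the chain are $0$ and the ten signed unit vectors of $\mathbb R^5$. Every rational vector of $1$-norm at most one is the mean of a rational distribution on these states. Start with mean $v(\emptyset)/5$. From state $x$, the chain does the following.

- It emits each odd $a$ with probability $1/M$, and moves to a state with mean $MA_ax$. This is possible because $5M\le B$.
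- It emits each even $d$ with probability $1/M+5\eta(\ell_{d+1}-\ell_{d-1})\cdot x$, and moves to $0$.

The corrections sum to zero and are at most $20\eta=1/(2M)$ in absolute value.

By induction, a tile word $u$ is emitted as a prefix with probability $M^{-|u|}$, and the state $x$ after it satisfies $\mathbb E[x\,\mathbf 1\{\text{prefix }u\}]=v(u)/5$. For even $d$, the prefix $ud$ therefore has probability

$$M^{-|u|-1}+\eta(\ell_{d+1}-\ell_{d-1})\cdot v(u),\tag{6}$$

and all later letters are uniform. An even letter occurs almost surely. So $Y$ has density in $[1/2,3/2]$ with respect to the atomless law of $X$, which gives continuity and the first property.

Summing (6) from left to right shows, by induction on $|u|$, that $D=\eta\psi(u)$ at both ends of the cell of each tile word $u$. On the cell of $ud$, the function $D$ is affine in $F_X$. Its endpoint values there have the form $\eta\psi(u')$ with $|u'|\le|u|+1$. With (5), this proves the second property.

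The function $D$ is constant on gaps, so it is positive there too. The remaining points are codes of infinite tile words $w$. By continuity,

$$D(\langle w\rangle)=\eta\big(\operatorname{val}(\iota R(w))-\operatorname{val}(L(w))\big)^2.$$

This gives the third property and the range of $D$. ∎

### C.2. A Control Problem That Subtracts a CDF

We now build an MDP on the states of this chain. Let $Y_x$ be the code emitted from state $x$. The actions are $a\in\{0,\frac12,1,\dots,M-1\}$. Let $\rho$ be the probability of emitting $a$ from $x$, which is zero for non-integer $a$. Since $\rho\le1/2$, the number $k=(1-\theta\rho)/(1-\rho)$ lies in $[1,2]$.

After the action is chosen, the chain draws a letter $d$ and a next state $x'$.

- If $d=a$, the process pays $o_d$ and continues from $x'$.
- Otherwise, put $y=o_d+\theta\,\mathbb E[Y_{x'}]$, which is rational. Put $\beta=1/2$ if $d>a$ and $\beta=1/4$ if $d<a$. The process pays $y-k/\beta$ with probability $\beta$, pays $y+k/(1-\beta)$ otherwise, and stops.

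The low terminal rewards lie in $[-8,-1]$ and the high ones in $[4/3,5]$. Let $Z^\pi\in[-8,5]$ be the return. The process stops almost surely, and each terminal lottery has the same mean as the code it replaces. Hence $\mathbb E[Z^\pi]=\mathbb E[Y]$ for all $\pi$.

Define $\tau(t)=\min(t/2,t/4)$ and $V(b)=1+\mathbb E[\tau(b-Y)]$. Then $V'(b)=\frac12-\frac14F_Y(b)$.

**Lemma C.2.** *For all $\pi$ and all real $b$, we have $\mathbb E(b-Z^\pi)^+\ge V(b)$. For $b\in[0,1]$, equality is attained, and every policy attaining it satisfies*

$$
\mathbb P(Z^\pi\le b)=\tfrac12-\tfrac14F_Y(b),\qquad\mathbb P\big(|Z^\pi-b|<\theta^t/3\big)\le2^{-t}\quad(t=0,1,\dots).\tag{7}
$$

*Proof.* Put $V_x(r)=1+\mathbb E[\tau(r-Y_x)]$. At step $t$, with accumulated discounted reward $s$, call $r=(b-s)/\theta^t$ the *residual*.

Given an outcome $(d,x')$ with $d\ne a$, the expected shortfall of the terminal reward below $r$ is at least

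$$\beta(r-y)+k\ \ge\ k+\mathbb E[\tau(r-Y_x)\mid d,x'].\tag{8}$$

The first bound is tight exactly when $r$ lies between the two terminal rewards. For $d=a$, we have

$$\theta V_{x'}\big((r-o_d)/\theta\big)=\theta+\mathbb E[\tau(r-Y_x)\mid d,x'].$$

Since $(1-\rho)k+\rho\theta=1$, the right-hand sides average to $V_x(r)$.

Consider the process that equals $\theta^tV_x(r)$ before stopping and $(b-Z^\pi)^+$ afterwards. We have shown that it is a submartingale, and it is bounded. This proves the inequality, with equality exactly when every step is almost surely tight.

For $r\in[0,1]$, choose the letter whose cell contains $r$, or else the half-integer that names the gap containing $r$. Then $d>a$ implies $Y_x\ge r$, and $d<a$ implies $Y_x\le r$. Both bounds are tight, and the next residual lies in $[0,1]$. Thus equality is attained.

Now take any policy attaining equality, and suppose that it reaches a residual $r>1$ with positive probability. Tightness in (8) forces $a=M-1$. With positive probability the process then continues, with residual $1+(r-1)/\theta$. Repeating this produces a residual above $5$, where no action is tight. Similarly, $r<0$ forces $a=0$ and leads to a residual below $-8$. Hence the residual stays in $[0,1]$ almost surely.

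Stopping at step $t$ therefore gives $|Z^\pi-b|\ge\theta^t/3$. Each step continues with probability at most $1/2$, which proves the second part of (7). In particular, $Z^\pi$ has no atom at $b$. The function $b'\mapsto\mathbb E(b'-Z^\pi)^+-V(b')$ is then differentiable at its minimizer $b$, which gives the first part. ∎

### C.3. The Outer Iteration

Take $\alpha$ and $\delta$ from (J), and let $j=\phi(\alpha)-\phi(\alpha+)>0$. Put $p_0=\alpha-\delta(2+\eta\psi(\emptyset))$. The full MDP has the following returns:

- $-9$, with probability $p_0$;
- the uncontrolled return $X$, with probability $\delta$;
- the controlled return $Z^\pi$, with probability $4\delta$;
- $6$, with the remaining probability.

Let $\pi_0$ always play $a=0$, and set $b_0=0$. This policy attains equality in Lemma C.2 at $b_0$. Let $F_l$ be the CDF of $G^{\pi_l}$, and let $b_{l+1}$ be its $\alpha$-quantile.

The only mass of $\mu$ in $(\alpha-3\delta,\alpha+3\delta)$ is the atom $\alpha j$ at $\alpha$. At levels outside this interval, the quantile is $-9$ or $6$ under every policy. The mean return is also independent of the policy. Equation (1) therefore gives

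$$\mathbb E[h_l(G^\pi)]=\text{const}+j\big(\alpha b_l-\mathbb E(b_l-G^\pi)^+\big),$$

where the constant depends on neither $l$ nor $\pi$.

By Lemma C.2, the function $b\mapsto\min_\pi\mathbb E(b-G^\pi)^+$ has derivative

$$p_0+\delta F_X(b)+4\delta V'(b)=\alpha-\delta D(b)$$

on $[0,1]$. Together with (7), this shows that whenever $b_l\in[0,1]$,

$$
F_l(b_l)=\alpha-\delta D(b_l),\qquad\text{and, for } l\ge1,\quad J_l=C_1+j\delta\int_0^{b_l}D,\tag{9}
$$

where $C_1$ is a constant.

**Lemma C.3.** *Every run has the following properties.*

1. *If $b_l\in[0,1]$ and $0<D(b_l)\le1-F_X(b_l)$, then $b_l<b_{l+1}\le1$ and $F_X(b_{l+1})\le F_X(b_l)+D(b_l)$.*
2. *If $(b_l)$ increases within $[0,1]$, its limit is a zero of $D$.*
3. *Let $u$ be the tile word of a finite computation, with $n=|u|\ge1$, and let $t$ be the left end of its cell. If $D>0$ on $[0,t]$, then $b_0<\dots<b_n<t$.*

*Proof.* For the first claim, (9) gives $F_l(b_l)<\alpha$, so $b_{l+1}>b_l$. Choose $z\in[b_l,1]$ with $F_X(z)=F_X(b_l)+D(b_l)$. The uncontrolled component adds mass $\delta D(b_l)$ on $(b_l,z]$. Thus $F_l(z)\ge\alpha$, and $b_{l+1}\le z$.

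For the second claim, $\delta D(b_l)\le F_l(b_{l+1})-F_l(b_l)$. The right side tends to zero by the uniform continuity of $F_X$ and the second part of (7).

For the third claim, put $d_l=F_X(t)-F_X(b_l)$. The first letter of $u$ is odd, so $1/M\le F_X(t)\le1-1/M$. Since $D\le\eta<1/M$, the first claim applies as long as $d_l>0$. By Lemma C.1 and (5), it gives

$$d_{l+1}\ge d_l-D(b_l)\ge d_l/2-D(t)\ge d_l/2-B^{-2n}.$$

By induction, $d_l\ge2^{-l}/M-2B^{-2n}$ for $l\le n$. This is positive because $B\ge5M$. ∎

### C.4. Choosing the Machine

**Part (a).** Use the following machine on an empty input. In stage $e=1,2,\dots$, it guesses a bit $k_e$. For each $e'\le e$ with $k_{e'}=0$, it then simulates $U$ on $1^{e'}$ for $e$ steps. It stops if any of these simulations halts. The guesses are right moves and are its only nondeterministic moves. Number the tiles so that guessing $0$ precedes guessing $1$.

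A computation is infinite exactly when $k_e=1$ for all $e\in K$. The lexicographically first infinite computation $w^*$ therefore guesses the indicator of $K$, and $b^*=\langle w^*\rangle>0$ is the least zero of $D$.

If $0\le b_l<b^*$, Lemma C.1 gives $0<D(b_l)\le\frac12(F_X(b^*)-F_X(b_l))$. The first claim of Lemma C.3 then yields $b_l<b_{l+1}<b^*$. By the second claim, $b_l\uparrow b^*$, and hence

$$J_\infty=C_1+j\delta\int_0^{b^*}D.\tag{10}$$

Let $n_e$ be a computable non-decreasing bound on the position of the tile that makes the $e$-th guess. Such a bound is obtained by running the earlier stages on each of the finitely many sequences of earlier guesses.

Fix $e\in K$. Consider the computation that agrees with $w^*$ before stage $e$, guesses $k_e=0$, and guesses $1$ afterwards. It stops in stage $\max(e,T(e))$, so its tile word $u$ has length at least $T(e)$.

The word $u$ first differs from $w^*$ at a position $i\le n_e$, where $u_i<w_i^*$ are both odd. The cell of $u_1\cdots u_{i-1}(u_i+1)$ thus lies between the cell of $u$ and $b^*$. By the third claim of Lemma C.3, it lies in $[b_{T(e)},b^*]$. Equations (9) and (10), with Lemma C.1, give

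$$J_\infty-J_{T(e)}\ge j\delta\eta\,\theta^{n_e}B^{-6n_e-4}.$$

Replacing $j$ by a positive rational lower bound defines $\kappa_e$.

**Part (b).** Use the machine $U$ on input $1^e$. The constants $M$, $B$, $\theta$ and $\eta$ do not depend on $e$. For $e\in K$ there is no infinite computation, so $D>0$ on $[0,1]$.

By the first two claims of Lemma C.3, the thresholds increase until some $b_l\le1$ has $F_X(b_l)>1-\eta$. This point lies beyond the midpoint of the cell of the letter $M-1$, where $F_X=1-1/(2M)$ by symmetry. By the third claim, $b_{T(e)}$ lies to the left of that cell. Monotonicity of $J_l$, equation (9) and Lemma C.1 now give

$$J_\infty-J_{T(e)}\ge j\delta\eta B^{-10}\theta/2,$$

which is independent of $e$. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

**Theorem 4.1(a).** Use the instance of Theorem 5.1(a). Given $(\varepsilon_l)$, let $n(e)$ be the least $n\ge e$ with $\varepsilon_n<\kappa_{3e}$. Some program, say the $i$-th, halts on every input $e$ after at least $n(e)$ steps. Thus $n(e)\le T(e)<\infty$ for every $e$ of the form $2^i(2j+1)$.

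For large $l$, let $e$ be the largest number of this form with $n(e)\le l$. The next such number $e'$ satisfies $e'\le3e$ and $l<n(e')\le T(e')$. Therefore

$$J_\infty-J_l\ge J_\infty-J_{T(e')}\ge\kappa_{e'}\ge\kappa_{3e}>\varepsilon_{n(e)}\ge\varepsilon_l.\qquad∎$$

**Theorem 4.1(b).** Under (S), Lemma B.1 computes the action of $\pi_l$ at every node. Truncating the tree then approximates the CDF $F_l$ of $G^{\pi_l}$ in $L^1$ to any accuracy. On $I$, the function $\phi$ is Lipschitz, so it can be computed from its integral. By (2) and (3),

$$J_l=\operatorname{SRM}_\phi(G^{\pi_{l-1}})-\int_0^1\phi(F_{l-1}(z))\big(F_l(z)-F_{l-1}(z)\big)\,dz.$$

Hence $(J_l)$ is a computable sequence. Given $e$ and approximations of $J_\infty$, search for an $l$ with $J_\infty-J_l<\kappa_e$. By Theorem 5.1(a), $e\in K$ exactly when $U$ halts on $1^e$ within $l$ steps.

Under (J), the numbers $\phi(\alpha)$ and $\phi(\alpha+)$ are computable, and so is $j$. We have $C_1=\mathbb E[h_Z(G^{\pi_0})]$, where $Z$ takes the values $-9,0,6$ with probabilities $p_0,5\delta,1-p_0-5\delta$. On $[-9,6]$, the function $h_Z$ is determined by these two slopes and by $\mathbb E[h_Z(Z)]=\operatorname{SRM}_\phi(Z)$. So $C_1$ is computable.

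The function $b\mapsto\int_0^bD$ is computable. It is strictly increasing, because the zeros of $D$ lie in a Cantor set. By (10), approximations of $J_\infty$ therefore yield approximations of $b^*$. Since cells are separated by gaps, these determine each letter of $w^*$, whose guesses decide $K$.

It remains to compute the optimum. Truncating the return after $H$ steps changes the SRM of every policy by at most $\gamma^H/(1-\gamma)$. The SRM is a supremum of linear functionals of the return law, so randomization does not help in the truncated problem. That problem has finitely many deterministic policies, which can be enumerated. ∎

**Theorem 4.2.** Use the instances of Theorem 5.1(b). If $T(e)<N(\mathcal M_e)$ held for all $e\in K$, then $K$ would be decidable. So some $e\in K$ has $N(\mathcal M_e)\le T(e)$. Every run on this instance satisfies $J_\infty-J_{N(\mathcal M_e)}\ge J_\infty-J_{T(e)}\ge\kappa$. ∎

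**Random initialization.** In both constructions, the lowest return $z_0$ is an atom of fixed mass $u$ with $\phi(u+)>0$. Before the conversion in Appendix A, add an initial decision with $n+1$ actions. One action enters the original MDP. The other $n$ enter a copy in which the actions are fixed to those of $\pi_0$ and the return $z_0$ is lowered to $z_0-1$.

A uniformly random deterministic stationary policy selects the copy with probability $n/(n+1)$. In that case, (2) shows that $h_1$ agrees with the original $h_1$ on $[z_0,\infty)$ up to a constant. Every $h_l$ has positive slope on $(z_0-1,z_0)$, so Step 2 always prefers the original MDP to the copy. The policies $\pi_1,\pi_2,\dots$ therefore form a run of the original instance, with the same values for $l\ge2$. Both conclusions of Theorem 4.1 follow. ∎
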